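# A Short Analysis of Cluster Pruning on Hierarchical Gaussian Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster pruning samples $\sqrt n$ leaders from $n$ points, attaches every point to its nearest leader, and answers a query from the clusters of its $b$ nearest leaders. Chierichetti, Panconesi, Raghavan, Sozio, Tiberi and Upfal analyzed it on a hierarchical mixture of Gaussians. We give a simpler, self-contained proof of their guarantees in the setting of their analysis: a complete $c$-ary topic tree with $n^\alpha$ leaves, and spherical variances that shrink sufficiently with depth. The number of neighbors sought is fixed.

For all $0<\alpha<1$, competitive similarity is $1-O(1/\log n)$ with high probability. For $1/2\le\alpha<1$, all clusters have size $O(\sqrt n\log n)$ with high probability, and the answer is exact except with probability $(1-1/c)^b+1/(b+1)!+o(1)$. The exactness bound comes from stopping an elimination game, with no Poisson approximation. Cosine similarity is handled by one triangle inequality. The condition $\alpha\ge1/2$ is implicit in the original argument, and we show that for Euclidean search it cannot be dropped.

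**Keywords:** nearest neighbors, random leaders, Gaussian mixtures

## 1. INTRODUCTION

Let $S$ be a set of $n$ points in $\mathbb R^d$. A scan finds the $K$ points of $S$ nearest to a query $q$ with $n$ distance computations. Cluster pruning aims to use about $\sqrt n$. It succeeds only if its clusters are small and the few that it opens contain good answers.

The main theoretical result of Chierichetti et al. [1], stated in four parts as their Theorems 2.9–2.12, is that both things happen when data and query come from a hierarchy of Gaussian topics. We reprove all four parts from first principles. The worst-case results of [1, §2.1] are a separate matter and are not treated here.

### 1.1 The technique

We study the version analyzed in [1], which has no recursion and uses the sampled points themselves as leaders. Choose a uniformly random set of $m=\sqrt n$ *leaders* in $S$. Put each point of $S$ in the *cluster* of its nearest leader. Given $q$, open the clusters of the $b$ leaders nearest to $q$, and return the $K$ points in them that are nearest to $q$. "Nearest" may refer either to Euclidean distance or to cosine similarity.

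### 1.2 Framework and metrics

Write $A$ for the returned set, $G$ for the $K$ points of $S$ nearest to $q$, and $W$ for the $K$ farthest. *Competitive recall* is $|A\cap G|/K$, so it equals one exactly when $A=G$. If $s(X)$ is the average cosine similarity between $q$ and the points of $X$, *competitive similarity* is
$$CS_K=\frac{s(A)-s(W)}{s(G)-s(W)}.$$

### 1.3 Results

Consider the model of §2.1, with branching $c$, $n^\alpha$ leaves and variance decay (1). Fix $K$ and let $n$ be large. The phrase "with high probability" (w.h.p.) means with probability $1-O(n^{-\theta})$ for a constant $\theta>0$.

| In [1] | Here | Range | Conclusion |
|---|---|---|---|
| Thm 2.10 | Thm 2.3 | $1/2\le\alpha<1$ | $\Pr(A\ne G)\le(1-\frac1c)^b+\frac1{(b+1)!}+\frac K{\sqrt n}$ |
| Thm 2.9 | Thm 2.4 | $1/2\le\alpha<1$, $b=1$ | $\Pr(A=G)\ge\kappa e^{-\kappa}$, where $\kappa=\frac{\ln c}{c-1}$ |
| Thm 2.11 | Thm 2.5 | $0<\alpha<1$ | $CS_K=1-O(1/\log n)$ w.h.p. |
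| Thm 2.12 | Thm 2.6 | $1/2\le\alpha<1$ | all clusters have at most $6c\sqrt n\ln n$ points w.h.p. |

The bound of [1] corresponding to the first row is $e^{-b/(2ec)}(1+e^{-b/2})$. We improve its exponent and recover it in the remark after Theorem 2.3.

The statements in [1] do not mention $\alpha\ge1/2$. For fixed $b$, however, the recall proofs there select a subtree with $O(\sqrt n)$ points, and if $\alpha<1/2$ even a leaf is larger than that. Section 3 shows that Theorems 2.9, 2.10 and 2.12 of [1] have counterexamples for every $\alpha<1/2$. That section plays no part in the main proof.

Three changes simplify the argument.

1. **Recall.** The proof in [1] selects a subtree by its population, with a size tuned to $b$, and applies a Poisson large deviation bound to its leaders. We discard leaders one at a time along the path of the query and stop when $b$ are left. The main error term is then the probability of losing $b$ coin tosses.
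2. **Cosines.** In [1], a separate lemma on norms and a corollary relate cosines to distances. Every comparison that we need is made from one point $x$, so we rescale the other points to the length of $x$. One lemma then serves both notions of nearness.
3. **Similarity.** The proof in [1] needs a lower bound on leaf populations and two-sided bounds on the number of leaders in a subtree. We need only that certain subtrees contain a leader. The rest is a deterministic count of (leaf, leader) pairs.

### 1.4 Related prior work

The only earlier proofs of these theorems that we know are those of [1], where three are sketched and the fourth is obtained by analogy. For clustering-based search in general, see Bruch [2].

We keep several ideas of [1]: concentration of distances separates the topics, a subtree holding a leader confines clusters, and the query is exchangeable with a data point. The optimization giving $\kappa e^{-\kappa}$ is also theirs. Tree-like geometry in high dimension is studied further by Murtagh [3] and by Gray et al. [4].

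Our elimination game is the classical one for ties at the maximum of a geometric sample. Kirschenhofer and Prodinger [5] and Bruss and Grübel [6] analyze it in much finer detail than we need. Lemma 2.1 is a standard noncentral $\chi^2$ bound (compare Birgé [7]), and we include its proof. The counterexample is an instance of *hubness* [8, 9].

## 2. THEORETICAL ANALYSIS

We first show that distances respect the tree. The four theorems then reduce to questions about independent uniform leaves and a count.

### 2.1 The generative model

Fix an integer $c\ge2$ and $0<\alpha<1$. Take the complete $c$-ary tree of depth $h=\alpha\log_c n$, which has $N=n^\alpha$ leaves. (The base of the logarithm is unspecified in [1]. Base $c$ makes $\alpha<1$ say that leaves are well populated, which is how it is used there.) As in [1], we treat $h$ and $m$ as integers. Throughout, $n$ is sufficiently large, $1\le K\le\sqrt n$ and $1\le b\le m$.

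The root has an arbitrary mean in $\mathbb R^d$. Each child of a depth-$j$ node receives the mean of that node plus an independent $\mathcal N(0,\sigma_j^2I)$ vector. Each of the $n+1$ points of $S\cup\{q\}$ independently picks a uniform leaf and adds an independent $\mathcal N(0,\sigma_h^2I)$ vector to its mean. The variances satisfy
$$0<\sigma_{j+1}^2\le(1-\epsilon)\sigma_j^2,\qquad 36\sqrt{(\ln n)/d}\le\epsilon<1. \tag{1}$$

This is the setting of [1, §2.3]. Their assumption $\epsilon=\Omega(\log n/\sqrt d)$ implies our lower bound on $\epsilon$ for large $n$. A *topic* is the set of points generated below a node. Ties in nearness have probability zero.

### 2.2 The analysis

#### 2.2.1 Properties of the model

**Lemma 2.1.** *Let $Z\sim\mathcal N(v,\sigma^2I)$ in $\mathbb R^d$ and $\rho=\sqrt{\|v\|^2+d\sigma^2}$. For $t>0$,*
$$\Pr\big(\big|\|Z\|-\rho\big|\ge t\sigma\big)\le2e^{-t^2/2}.$$

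*Proof.* Scale so that $\sigma=1$. For $\theta>0$, the Gaussian integral and $\ln(1/\theta)\le1/\theta-1$ give
$$\mathbb E\,e^{(1-\theta)\|Z\|^2/2}=\theta^{-d/2}e^{(1/\theta-1)\|v\|^2/2}\le e^{(1/\theta-1)\rho^2/2}.$$
Take $\theta=\rho/r$. Markov's inequality bounds $\Pr(\|Z\|\ge r)$ for $r>\rho$, and $\Pr(\|Z\|\le r)$ for $0<r<\rho$, by $e^{-(r-\rho)^2/2}$. ∎

Seen from $x$, the other points $y$ are ranked by one of
$$D_{\rm euc}(x,y)=\|x-y\|,\qquad D_{\cos}(x,y)=\Big\|x-\frac{\|x\|}{\|y\|}\,y\Big\|.$$
The second gives the cosine ranking because $D_{\cos}(x,y)^2=2\|x\|^2(1-\cos(x,y))$.

Put $\tau_g^2=\sum_{j=g}^h\sigma_j^2$ and $r_g=\sqrt{2d}\,\tau_g$. By (1), $\tau_{g+1}^2\le(1-\epsilon)\tau_g^2$ and the $\sigma_j$ decrease. Hence
$$r_{g+1}\le(1-\epsilon/2)\,r_g,\qquad r_0^2\ge(h+1)\,r_h^2. \tag{2}$$

**Lemma 2.2.** *The following event $\mathcal E$ has probability at least $1-1/n$. For both choices of $D$ and all distinct $x,y\in S\cup\{q\}$,*
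$$|D(x,y)-r_g|\le\epsilon r_g/4,$$
*where $g$ is the depth of the lowest common ancestor of their leaves. On $\mathcal E$, every point of a topic is nearer to all other points of that topic than to any point outside it.*

*Proof.* Condition on the leaves of $x,y$ and on the mean $v$ of that ancestor. Then $x$ and $y$ are independent $\mathcal N(v,\tau_g^2I)$ vectors. Apply Lemma 2.1 to $x-y$, $x$ and $y$, with $t=\epsilon\sqrt d/12\ge3\sqrt{\ln n}$. Except with probability $6n^{-9/2}$,
$$\big|\|x-y\|-r_g\big|\le\sqrt2\,t\tau_g,\qquad\big|\|x\|-\|y\|\big|\le2t\tau_g.$$
By the triangle inequality, $D_{\cos}(x,y)$ differs from $\|x-y\|$ by at most $\big|\|x\|-\|y\|\big|$. So both versions of $D$ are within $(2+\sqrt2)t\tau_g\le\epsilon r_g/4$ of $r_g$. Sum the failure probability over the at most $n^2$ pairs.

The last assertion follows from (2) and $(1+\epsilon/4)(1-\epsilon/2)<1-\epsilon/4$. ∎

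#### 2.2.2 Quality of the search results

Let $T_0\supseteq\dots\supseteq T_h$ be the topics containing $q$. Call $T_j$ *good* if it holds between $1$ and $b$ leaders.

Suppose that $\mathcal E$ holds and that a good $T_j$ has at least $K$ data points. Then $G\subseteq T_j$, every data point of $T_j$ is attached to a leader in $T_j$, and the clusters of all these leaders are opened. Hence $A=G$.

Since the $T_j$ are nested, those with fewer than $K$ data points hold at most $K-1$ data points altogether. Each of these is a leader with probability $1/\sqrt n$. Adding $\Pr(\mathcal E^c)\le1/n$, we obtain
$$\Pr(A\ne G)\le\Pr(\text{no }T_j\text{ is good})+K/\sqrt n. \tag{3}$$

From now on, fix the indices of the leaders. Their leaves are independent and uniform.

**Theorem 2.3.** *Let $\lambda=m/N=n^{1/2-\alpha}$, which is at most $1$ when $\alpha\ge1/2$. Then*
$$\Pr(A\ne G)\le\Big(1-\frac1c\Big)^b+\frac{\lambda^{b+1}}{(b+1)!}+\frac K{\sqrt n}.$$

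*Proof.* We may assume $b<m$. Fix the leaf of $q$. In round $j=1,\dots,h$, ask the leaders in $T_{j-1}$, one at a time, whether they lie in $T_j$, and discard each one that does not. Whatever the earlier answers, the next is "yes" with probability $1/c$. Stop as soon as exactly $b$ leaders remain.

If we stop in round $j$, then $T_j$ holds at most $b$ leaders. Each of the $b$ survivors has either said "yes" in this round or has yet to be asked. So the conditional probability that $T_j$ holds no leader is at most $(1-1/c)^b$. In every other case $T_j$ is good.

If we never stop, some $b+1$ leaders share the leaf of $q$. This has probability at most $\binom m{b+1}N^{-(b+1)}\le\lambda^{b+1}/(b+1)!$. Now apply (3). ∎

**Remark (comparison with [1]).** The bound of [1] is derived on the event that topics are separated. For fixed $K$, large $n$ and $\lambda\le\max(1,b/(2e))$, our proof gives that bound with no additive error:
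$$\Pr(\mathcal E\text{ and }A\ne G)\le e^{-b/(2ec)}(1+e^{-b/2}).$$
Indeed, our middle term is at most $2^{-b}\le e^{-b/(2ec)-b/2}$. For the finitely many $b<4cK$, the other two terms eventually sum to less than $e^{-b/(2ec)}$. For $b\ge4cK$, the survivors themselves supply $K$ data points of $T_j$, except with probability $\Pr(\mathrm{Bin}(b,1/c)<K)\le2^K(1-\frac1{2c})^b\le e^{-b/(4c)}$.

**Theorem 2.4.** *Let $\alpha\ge1/2$, $b=1$, $K=o(\sqrt n)$ and $\kappa=(\ln c)/(c-1)$. For large $n$, $\Pr(A=G)\ge\kappa e^{-\kappa}$.*

*Proof.* Since $mc^{-h}\le1\le c\kappa<m$, some $j\ge1$ has $\nu=mc^{-j}\in[\kappa,c\kappa]$. The unimodal function $\nu e^{-\nu}$ equals $\kappa e^{-\kappa}$ at both ends of this interval. So $T_j$ holds exactly one leader with probability
$$\nu(1-\nu/m)^{m-1}\ge\kappa e^{-\kappa}-o(1).$$
The disjoint event that $T_{j-1}$ holds exactly one leader and $T_j$ none has probability $(c-1)\nu(1-c\nu/m)^{m-1}$. This is bounded away from zero, so it absorbs both the $o(1)$ and the last term of (3). ∎

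For the remaining two theorems, cut the tree at the deepest level with at most $m/\ln n$ nodes. Call the $B$ subtrees rooted there *blocks*. Either $B=N$ or $B>m/(c\ln n)$. The probability that some block has no leader is at most $Be^{-m/B}\le n^{-1/2}$. So with probability at least $1-2n^{-1/2}$,
$$\mathcal E\text{ holds, and every point of }S\cup\{q\}\text{ has its nearest leader in its own block.} \tag{4}$$

**Theorem 2.5.** *Let $0<\alpha<1$ and $b\ge1$. With probability $1-O(Kn^{-1/2}+Kn^{\alpha-1}\ln n)$, the search returns $K$ points from the leaf of $q$, and $|1-CS_K|\le3/(h-2)$.*

*Proof.* Consider the $n-m+1$ points of $S\cup\{q\}$ that are not leaders. The *type* of such a point is the pair (its leaf, its nearest leader). Call the point *rare* if this leaf and leader lie in one block and at most $K$ of the points have this type.

Exactly $mN/B\le m+cN\ln n$ pairs have their leaf and leader in one block, and each accounts for at most $K$ rare points. The $n-m+1$ points are exchangeable, so
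$$\Pr(q\text{ is rare})\le\frac{K(m+cN\ln n)}{n-m+1}.$$
If (4) holds and $q$ is not rare, the first cluster opened contains $K$ data points of $T_h$. Lemma 2.2 then gives $A,G\subseteq T_h$.

The number of data points outside $T_1$ is $\mathrm{Bin}(n,1-1/c)$. By Chebyshev's inequality it is at least $K$, except with probability $O(1/n)$. In that case, on $\mathcal E$, the set $W$ is disjoint from $T_1$.

Let $\Delta_X$ be the average of $D_{\cos}(q,x)^2$ over $x\in X$. It is an affine function of $s(X)$. Lemma 2.2 gives $\Delta_A,\Delta_G\le(5r_h/4)^2$ and $\Delta_W\ge(3r_0/4)^2$. By (2), both $\Delta_A$ and $\Delta_G$ lie between $0$ and $3\Delta_W/(h+1)$. Therefore
$$|1-CS_K|=\frac{|\Delta_A-\Delta_G|}{\Delta_W-\Delta_G}\le\frac3{h-2}.\qquad∎$$

#### 2.2.3 Cluster size

**Theorem 2.6.** *With probability $1-O(n^{-1/2})$, every cluster has at most $6\max(n^{1-\alpha},\,c\sqrt n\ln n)$ points. For $\alpha\ge1/2$ this bound is $6c\sqrt n\ln n$.*

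*Proof.* Under (4), each cluster lies within one block. Put $k=\lceil6n/B\rceil\ge\sqrt n$. The probability that some block has $k$ or more data points is at most
$$B\binom nkB^{-k}\le B\Big(\frac{en}{kB}\Big)^k\le\sqrt n\,2^{-\sqrt n}.$$
Finally, $n/B\le\max(n^{1-\alpha},c\sqrt n\ln n)$. ∎

This completes the proof of the four guarantees.

## 3. SHALLOW TREES

When $\alpha<1/2$, many leaders compete inside one spherical Gaussian, where the tree gives no information. We show that the recall and balance guarantees can then fail.

**Proposition 3.1.** *Fix $0<\alpha<1/2$, $c$ and $b$. Use Euclidean distance, $K=1$, $\epsilon=1/2$ and $\sigma_j^2=2^{-j}$. If $d$ grows sufficiently fast with $n$, then with probability $1-o(1)$ we have $A\ne G$ and some cluster has at least $n^{3/4-\alpha/2}$ points.*

*Proof.* Call an event *likely* if it has probability $1-o(1)$. By Chebyshev's inequality, it is likely that $T_h$ holds $M\sim n^{1/2-\alpha}$ leaders and $(1+o(1))\sqrt n\,M$ other data points. Condition on which points these are. On $\mathcal E$, the order of the distances within $T_h$ determines $A$, $G$ and the attachment of every data point of $T_h$.

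Write each $x\in T_h$ as the leaf mean plus $\sigma_h\xi_x$. Put
$$Y_x=\frac{d-\|\xi_x\|^2}{\sqrt{2d}},\qquad Z_{xy}=\frac{\xi_x\cdot\xi_y}{\sqrt d},$$
so that
$$\|\xi_x-\xi_y\|^2=2d-\sqrt{2d}\,\big(Y_x+Y_y+\sqrt2Z_{xy}\big).$$
For fixed $n$ and $d\to\infty$, the multivariate central limit theorem shows that the $Y_x$ and the $Z_{xy}$ (one for each unordered pair) converge jointly to independent standard normals. The limit has no ties. For large enough $d$, the order of the distances is therefore within total variation $1/n$ of its limit law. We work with that law.

A non-leader $x$ joins the leader $\ell$ with the highest *score* $Y_\ell+\sqrt2Z_{x\ell}$. Its $M$ scores are independent $\mathcal N(0,3)$ variables. Put $t=\sqrt{\ln M}$. For fixed $u>0$, a standard normal exceeds $ut$ with probability $M^{-u^2/2+o(1)}$. Hence both of the following are likely:

- $1.2t\le\max_\ell Y_\ell\le1.5t$;
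- for any one given $x$, its highest score lies in $[2.4t,\,2.5t]$.

*Recall.* Let $x$ be the non-leader data point of $T_h$ nearest to $q$. By symmetry, it is likely that $G=\{x\}$. The choice of $x$ is independent of all the scores. The choice of opened clusters depends only on the $Y_\ell$ and $Z_{q\ell}$, so the $b$ variables $Z_{x\ell}$ for their leaders are standard normal. It is therefore likely that the corresponding $b$ scores of $x$ are below $2t$, while its highest score is at least $2.4t$. Then $x$ lies in an unopened cluster.

*Size.* Condition on the $Y_\ell$, and let $\ell^*$ have the largest. It is likely that $Y_{\ell^*}\ge1.2t$. By Markov's inequality, it is also likely that a given non-leader has all scores at most $2.5t$ with conditional probability at least $1/2$.

A non-leader joins $\ell^*$ if its score there exceeds $2.5t$ and its other scores do not. These two events are conditionally independent. So the non-leaders join $\ell^*$ independently, each with probability at least
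$$\tfrac12\Pr\big(\sqrt2Z_{x\ell^*}>1.3t\big)=M^{-0.4225+o(1)}.$$
By Chebyshev's inequality, it is likely that this cluster has at least $\sqrt n\,M^{0.55}\ge n^{3/4-\alpha/2}$ points. ∎
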